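# On the exact minimax risk of mixture density estimates with analytic kernels

Claude

*Autonomous unpublished manuscript*

*Abstract.* We estimate an arbitrary mixture of a known kernel that is analytic, with an integrable bound, in a compact Euclidean parameter. The minimax risk is found up to a factor $1+o(1)$ for chi-square loss, and for weighted squared error when the weight times the bound is bounded. This holds along a set of sample sizes of logarithmic density one, and along all sample sizes under a slow variation condition. For squared error, Dirichlet priors are asymptotically least favorable, and a constant risk argument gives an asymptotically minimax linear rule. Kullback–Leibler and Hellinger loss are treated under an additional fourth moment condition. Explicit constants are given for normal location mixtures, normal scale mixtures and completely monotone densities.

*AMS subject classifications.* Primary 62G07, 62C20; secondary 62C10.

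*Key words and phrases.* Dirichlet process, least favorable prior, mixture density, Pinsker constant.

## 1. Introduction and summary

Lo (1984) obtained the Bayes estimate of a mixture density under a Dirichlet prior and weighted squared error. He ended by suggesting that a sequence of such priors and a constant risk argument might produce the minimax rule. For the histogram kernel this is classical (Steinhaus, 1957; Trybula, 1958).

For smooth kernels, the results known to us determine the minimax risk only up to constant or logarithmic factors. Normal location mixtures have received the most attention (Ghosal and van der Vaart, 2001; Jia, Polyanskiy and Wu, 2023). Kim (2014) found the order of the squared error risk. The order of the Hellinger risk was found by Chen and Wu (2026) for mixing distributions on a bounded interval, and by Wang and Li (2026) for multivariate sub-Gaussian ones. Exact constants are known for ellipsoids and related smoothness classes (Pinsker, 1980; Efroimovich and Pinsker, 1982; Golubev and Levit, 1996; Schipper, 1996). Those lower bounds do not apply to mixtures, where every perturbation must keep the mixing distribution nonnegative.

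Here we find the exact asymptotic risk for analytic kernels with a compact parameter set. Section 2 carries out Lo's program for his loss function. Section 3 shows that the minimax chi-square risk is $d(n)/n$, where $d(n)$ is the largest dimension of a chi-square ball of squared radius $1/n$ inside the model. Under a fourth moment condition, the Kullback–Leibler and squared Hellinger risks are $d(n)/2n$ and $d(n)/4n$. These general statements may fail on a set of sample sizes of logarithmic density zero.

Section 4 adds location families with unrestricted parameter and evaluates the constants. In the following table the equivalences hold as $n\to\infty$ through all integers.

| Model | Loss | $n\times$ minimax risk $\sim$ |
|---|---|---|
| All completely monotone densities | $\int(\hat f-f)^2x\,dx$ | $\pi^{-2}\log n$ |
| All normal scale mixtures | $\int(\hat f-f)^2\lvert x\rvert\,dx$ | $\pi^{-2}\log n$ |
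| All normal location mixtures on $\mathbb R^p$ | $\int(\hat f-f)^2dx$ | $(\log n/4\pi)^{p/2}/\Gamma(1+p/2)$ |
| Normal location mixtures over a compact set with interior in $\mathbb R^p$ | chi-square; Kullback–Leibler; squared Hellinger | $\kappa(\log n/\log\log n)^p/p!$, with $\kappa=1;\ \tfrac12;\ \tfrac14$ |

## 2. Least favorable priors and the minimax rule

Let $\mathscr X$ be a Euclidean Borel set with a $\sigma$-finite measure $dx$, and let $\mathscr R\subset\mathbb R^p$. For $u\in\mathscr R$ let $K_u=K(\cdot,u)$ be a density. For a distribution $G$ on $\mathscr R$ put $f_G=\int K_u\,G(du)$, and let $\mathscr L_K$ be the family of these densities. The sample $X_1,\dots,X_n$ is drawn from $f_G$. The letters $C,c$ denote positive constants that do not depend on $n$ or $G$. Except in Theorem 3 we assume:

**(A)** $\mathscr R$ is compact. Each $K(x,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\mathscr R$. The extension is measurable in $x$ and bounded in modulus by an integrable function $M(x)$.

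This covers the normal, exponential, gamma, Poisson and Student kernels when the parameter lies in a compact subset of the interior of its range. Cover $\mathscr R$ by finitely many small polydiscs and expand in Taylor series. For each small $\delta>0$, Cauchy's estimates give
$$K(x,u)=\sum_{j=1}^Dq_j(u)a_j(x)+e(x,u),\qquad |q_j|\le1,\quad|a_j|\le M,\quad|e|\le\delta M,\tag{2.1}$$
with $D\le C\log^p(1/\delta)$.

Call a nondecreasing function $V$ *steady* along a set of integers if, for every $a>0$, the ratio $V(n\log^an)/V(n/\log^an)$ tends to one along that set.

**LEMMA 1.** *If $V$ is nondecreasing, eventually positive and $O(\log^pt)$, then $V$ is steady along a set of logarithmic density one.*

**PROOF.** For $S=2^i$, cut $[S,2S]$ into intervals of length about $\log^2S$. The function $\log V(e^s)$ increases by $O(\log S)$ over $[S,2S]$. It therefore increases by more than $S^{-1/2}$ on only $O(S^{1/2}\log S)$ intervals. Discard $n$ if $\log n$ lies in one of these, in a neighbor of one, or in an end interval. The discarded $n$ have $\sum1/n=o(S)$. For the others the ratio is eventually at most $\exp(3S^{-1/2})$. □

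Fix a weight $w\ge0$ with $B=\sup Mw<\infty$. Let $\|\cdot\|$ be the norm of $\mathscr H=L^2(w\,dx)$, and assume that the $K_u$ are not all equal in $\mathscr H$. Write
$$R_n=\inf_{\hat f}\sup_GE_G\|\hat f-f_G\|^2 .$$
Let $R_n(\alpha)$ be the Bayes risk when $G$ is a Dirichlet process with index measure $\alpha$ (Ferguson, 1973). This is the Bayes risk of Lo's estimate, and $R_n(\alpha)\le R_n$.

A *linear rule* has the form $n^{-1}\sum F(X_i)$ with $F:\mathscr X\to\mathscr H$. Put $m_F(u)=\int F(x)K(x,u)\,dx$ and $\bar F=\int Ff_P\,dx$, and define
$$J_t(F,P)=\int\|F-\bar F\|^2f_P\,dx+t\int\|m_F(u)-K_u\|^2P(du).$$
The function $J_t$ is nonnegative, convex in $F$ and concave in $P$. By Jensen's inequality, the risk of the rule at $G$ is at most $J_n(F,G)/n$. Let
$$T_t(P)=\inf_FJ_t(F,P),\qquad T(t)=\sup_PT_t(P),$$
the infimum being over $F\in L^2(f_P;\mathscr H)$. By truncation, bounded $F$ give the same infimum.

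The infimum is explicit. With $f=f_P$, the operator $A\psi=f^{-1}\int\psi(u)K_u\,P(du)$ maps the centered functions of $L^2(P)$ to those of $L^2(f)$. It is Hilbert–Schmidt, because $\iint K^2f^{-1}dP\,dx\le\int M$. Let $A\psi_j=\sqrt{\lambda_j}\,\eta_j$ be its singular value decomposition, so that
$$K_u=f+\sum_j\sqrt{\lambda_j}\,\psi_j(u)\,f\eta_j .$$
Write $F=c_0+\sum c_j\eta_j+F^\perp$ with $c_j\in\mathscr H$. Then
$$J_t(F,P)=\int\|F^\perp\|^2f+t\|c_0-f\|^2+\sum_j\big\{\|c_j\|^2+t\lambda_j\|c_j-f\eta_j\|^2\big\}.$$
Hence the minimizer, unique on $\{f>0\}$, and the minimum are
$$F(x)=f+\sum_j\frac{t\lambda_j}{1+t\lambda_j}\,\eta_j(x)\,f\eta_j,\qquad T_t(P)=\sum_j\frac{t\lambda_j}{1+t\lambda_j}\,\|f\eta_j\|^2.\tag{2.2}$$

We use the matrix form of the van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). Let a smooth model have information matrix $I(\xi)$. Let the prior have a smooth density that vanishes on the boundary, with finite information matrix $I_0$. Then every estimate satisfies
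$$E(\hat\xi-\xi)(\hat\xi-\xi)^{\mathsf T}\succeq\{nEI(\xi)+I_0\}^{-1}.\tag{2.3}$$

**LEMMA 2.** *Let $\alpha=\theta P$ have finite support and total mass $\theta$, and let each atom have mass at least $a>2$. Then $nR_n(\alpha)\ge(1-2/a)\,T_{n/\theta}(P)$.*

**PROOF.** Let $u_i$ be the atoms, with masses $\alpha_i=\theta p_i$. Complete the $\psi_j$ to an orthonormal basis of the centered functions, allowing $\lambda_j=0$. Parametrize the weights of $G$ by $G_i=p_i\{1+\sum_j\xi_j\psi_j(u_i)\}$. Then $f_G=f+\sum\xi_j\sqrt{\lambda_j}f\eta_j$, and the Bayes estimate has the same form.

The ratio $f_G(x)/f(x)$ is a convex combination of the numbers $G_i/p_i$. Also $E(p_i/G_i)\le\alpha_i/(\alpha_i-1)$. Jensen's inequality gives $E(f/f_G)\le a/(a-1)$ at every $x$ with $f(x)>0$. Therefore
$$EI(\xi)\preceq\frac a{a-1}\operatorname{diag}(\lambda_j).$$
Next, $EG_i^{-2}=(\theta-1)(\theta-2)/\{(\alpha_i-1)(\alpha_i-2)\}$. Writing $\psi$ for the vector of the $\psi_j$,
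$$I_0=\sum_i(\alpha_i-1)p_i^2\,EG_i^{-2}\,\psi(u_i)\psi(u_i)^{\mathsf T}\preceq\frac{a\theta}{a-2}\,\mathrm{Id}.$$
By (2.3), $R_n(\alpha)\ge(1-2/a)\sum_j\lambda_j\|f\eta_j\|^2/(n\lambda_j+\theta)$. Compare with (2.2). □

Lemma 2 is useful only if $\theta$ is small, and this requires few atoms. The next lemma is stated so that it also applies to unbounded $\mathscr R$.

**LEMMA 3.** *Suppose $Kw\le B$. Suppose (2.1) holds with $\delta=n^{-8}$ for $u$ in a set of $P$-probability at least $1-n^{-8}$, where $Mw\le B$ and both $D$ and $\int M$ are bounded by a fixed power of $\log n$. Put $\theta=(D+1)^2\log^2n$. For large $n$ there is a finitely supported $\alpha$ of mass $\theta$ with*
$$nR_n(\alpha)\ge(1-3/\log n)\,T_{n/\theta}(P)-1/n .$$

**PROOF.** Put $t=n/\theta$ and condition $P$ on the given set. Any $k$ integrals under a distribution can be matched by a distribution with at most $k+1$ atoms (Richter, 1957). So there is a $P'$ on this set, with $m\le(D+1)^2$ atoms, that gives the same integrals to all $q_j$ and $q_jq_k$. Let $P''=(1-1/\log n)P'+U/\log n$, where $U$ is uniform on these atoms. The atoms of $\alpha=\theta P''$ have mass at least $\log n$.

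Let $F$ be the minimizer (2.2) for $P''$, with $F=f_{P''}$ at points where $f_{P''}=0$. For $f=f_{P''}$, Bessel's inequality gives
$$\sum_j(A\psi_j)^2(x)\le\int\frac{K^2(x,u)}{f^2(x)}P''(du)\le m\log n,\qquad\sum_j\|fA\psi_j\|^2\le\int\|K_u\|^2P''(du)\le B .$$
Hence $\|F(x)\|\le\sqrt B\,(1+t\sqrt{m\log n})\le n^2$.

Write $J_t(F,P)$ as $\int\|F\|^2f_P-\|\bar F\|^2$ plus the bias term. Conditioning $P$, and then replacing $K$ by $\sum q_ja_j$, changes this by $O(n^5\delta\log^Cn)$. The resulting expression depends only on the matched integrals. The same replacement can be made for $P'$, so $|J_t(F,P')-J_t(F,P)|\le1/n$. By concavity and nonnegativity,
$$T_t(P'')=J_t(F,P'')\ge(1-1/\log n)J_t(F,P')\ge(1-1/\log n)T_t(P)-1/n .$$
Apply Lemma 2 with $a=\log n$. □

**THEOREM 1.** *Assume (A) and the above conditions on $w$. There are finitely supported measures $\alpha_n$ of mass $O(\log^{2p+2}n)$, and linear rules $\hat f_n$, such that*
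$$(1-o(1))\,T(n/\log^{2p+3}n)\le nR_n(\alpha_n)\le nR_n\le n\sup_GE_G\|\hat f_n-f_G\|^2\le T(n).\tag{2.4}$$
*On $\{f_P>0\}$, the function $F$ defining $\hat f_n$ is given by (2.2), with $t=n$ and $P$ a maximizer of $T_n$.*

*The function $T$ is steady along a set of logarithmic density one. Along any set on which it is steady, $R_n\sim T(n)/n$, the priors are asymptotically least favorable and the rules are asymptotically minimax.*

**PROOF.** The function $T$ is nondecreasing, and it is positive because a two-point $P$ can make (2.2) positive. The first inequality thus follows from Lemma 3, applied to a $P$ that nearly maximizes $T_{n/\theta}$.

For bounded $F$, the map $P\mapsto J_n(F,P)$ is concave and continuous on the weakly compact set of distributions on $\mathscr R$. It is convex in $F$. The minimax theorem of Fan (1953) needs compactness on one side only, and gives
$$\inf_F\max_GJ_n(F,G)=\max_PT_n(P)=T(n).$$

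To see that the infimum is attained, take a minimizing sequence $F_k$. Choosing $G=\delta_u$ shows that $\int\|F_k\|^2K_u$ is bounded uniformly in $k$ and $u$. Let $\nu$ have support $\mathscr R$. By continuity in $u$, every $K_u$ vanishes where $f_\nu$ does. The sequence is bounded in $L^2(f_\nu;\mathscr H)$, so by Mazur's lemma we may pass to convex combinations that converge almost everywhere to some $F$. Their means converge by uniform integrability. Fatou's lemma now gives $J_n(F,G)\le T(n)$ for all $G$, which proves the last inequality in (2.4). If $P$ maximizes $T_n$, then $F$ minimizes $J_n(\cdot,P)$, so it has the form (2.2).

It remains, by Lemma 1, to show that $T(t)=O(\log^pt)$. Take $\delta=1/t$ in (2.1). Let $v_j$ be an orthonormal basis of the span of the $a_j$ in $L^2(1/M)$, and put $F(x)=\sum_jv_j(x)v_j/M(x)$. Then $m_F(u)$ is the orthogonal projection of $K_u$ on this span. Since $w\le B/M$ and $K\le M$, we have $\int\|F\|^2K_u\le BD$ and $\|m_F(u)-K_u\|^2\le B\delta^2\int M$. □

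**REMARK 2.1.** The saddle point has a constant risk property. Differentiating $J_n(F,(1-s)P+s\delta_u)$ at $s=0$ gives
$$\int\|F-f_P\|^2K_u\,dx+n\|m_F(u)-K_u\|^2\le T(n)$$
for every $u$, with equality $P$-almost everywhere. This parallels the equivalence theorem of Kiefer and Wolfowitz (1960).

The rule is also tied to Lo's estimate in two ways. First, under the Dirichlet prior with index $\theta P$, the best linear approximation to that estimate has the form (2.2) with factors $n\lambda_j/\{\theta+1+(n-1)\lambda_j\}$. Up to replacing $n-1$ by $n$, our rule is its limit as the prior is deflated, $\theta\to0$. Second, under the prior $\alpha_n$, the mean squared distance between Lo's estimate and $\hat f_n$ is the difference of their Bayes risks. By (2.4) this is $o(R_n)$ wherever $T$ is steady.

## 3. Chi-square, Kullback–Leibler and Hellinger loss

For a true density $f$ and an estimated density $g$, consider the losses
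$$\chi^2(f,g)=\int\frac{(f-g)^2}g,\qquad\int\Big(f\log\frac fg-f+g\Big),\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
Associate with them the constants $\kappa=1,\frac12,\frac14$. As $g/f\to1$, each integrand is asymptotic to $\kappa(f-g)^2/g$. All three losses are at most $\chi^2$. Let $R_n^L$ be the minimax risk over $\mathscr L_K$ for the loss $L$.

Let $d(t)$ be the largest $k$ for which there are $f\in\mathscr L_K$ and $v_1,\dots,v_k$, orthonormal in $L^2(1/f)$, such that
$$f+\sum\xi_jv_j\in\mathscr L_K\quad\text{whenever }|\xi|^2\le1/t .\tag{3.1}$$
For the last two losses we shall need a further condition.

**(B)** For some $\epsilon>0$ and all $f,g\in\mathscr L_K$, $\ \int(f-g)^4g^{-3}\le C\,h^{2+\epsilon}(f,g)$.

The exact constant in the upper bound comes from the following inequality.

**LEMMA 4.** *Let $Y\subset\mathbb R^k$ be bounded and convex with nonempty interior. Let $f_y$, $y\in Y$, be positive densities that are affine in $y$. Let $\hat f$ be the posterior mean from $n$ observations under the uniform prior on $Y$. If the observations have an arbitrary density $f$, then for each $z\in Y$,*
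$$E\int ff_z/\hat f\le1+k/(n+1).$$

**PROOF.** Fix $x_0,\dots,x_n$. Since $(1-s)Y+sz\subset Y$ for $0\le s\le1$,
$$(1-s)^k\int_Y\prod_i\{(1-s)f_y(x_i)+sf_z(x_i)\}\,dy\le\int_Y\prod_if_y(x_i)\,dy .$$
Equality holds at $s=0$, so the derivative of the left side there is nonpositive. This says that $\sum_if_z(x_i)/\hat f_{-i}(x_i)\le n+1+k$, where $\hat f_{-i}$ is computed without $x_i$. Take expectations with the $x_i$ independently drawn from $f$. □

**THEOREM 2.** *Assume (A), and let $\mathscr L_K$ have more than one element. There is a constant $a$ such that, for each of the three losses,*
$$(\kappa-o(1))\,d(n/\log^an)\le nR_n^L\le(1+o(1))\,d(n\log^an).\tag{3.2}$$
*Under (B), the factor $1+o(1)$ may be replaced by $\kappa+o(1)$.*

*The function $d$ is steady along a set of logarithmic density one. Along any set on which it is steady, $R_n^L\sim d(n)/n$ for chi-square loss. Under (B), $R_n^L\sim\kappa\,d(n)/n$ there for all three losses.*

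**PROOF.** A segment in $\mathscr L_K$ shows that $d(t)\ge1$ for large $t$. Use (2.1) with $\delta=n^{-4}$, and put $y(G)=(\int q_j\,dG)_{j\le D}$.

*Step 1: localization.* A grid on the values of $y(G)$ gives a Hellinger $1/n$-net of $\mathscr L_K$ with $\exp\{O(\log^{p+1}n)\}$ elements. From $n'$ observations, the tests of Le Cam (1973) and Birgé (1983) select from any $\varepsilon$-net of size $N$ an element $\tilde f$ such that
$$h^2(\tilde f,f)\le C\{\varepsilon^2+(\log N+x)/n'\}$$
with probability at least $1-e^{-x}$. Use $n'=\lceil n/\log n\rceil$ observations, and put $r^2=\log^{p+3}n/n$. Except with probability $n^{-7}$, the true density lies in the convex set
$$\mathscr B=\{f\in\mathscr L_K:h(f,\tilde f)\le r\}.$$
From now on we condition on $\tilde f$.

*Step 2: the effective directions.* Consider the convex set $\{y(G):f_G\in\mathscr B\}$. Choose in it a simplex of the same dimension whose volume is at least half the supremum. Its $m\le D+1$ vertices correspond to densities $f_1,\dots,f_m\in\mathscr B$. By Cramer's rule, the barycentric coordinates $c=c(G)$ of each point of the set satisfy $|c_i|\le2$.

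Put $g=m^{-1}\sum f_i$ and $Sz=\sum z_i(f_i-g)$ for $z\in\mathbb R^m$. By (2.1), every $f=f_G\in\mathscr B$ satisfies
$$|f-g-Sc|\le3m\delta M .$$
Since $f_i\le mg$ and $h(f_i,g)\le2r$, we have $\int(f_i-g)^2/g\le16mr^2$. Thus $S:\mathbb R^m\to L^2(1/g)$ has norm at most $4mr$. Define
$$\tau=\frac1{nr^2m^3\log n},\qquad s^2=\frac\tau{nm^2\log n}.$$
Let $z_1,\dots,z_m$ be the right singular vectors of $S$, and let the first $k$ be those with singular value at least $s$. For $|z|\le1/m$, the function $g+Sz$ is a convex combination of the $f_i$. Therefore
$$k\le d(m^2/s^2)\le d(n\log^an)$$
for a constant $a$, which we take to be at least $p+4$.

*Step 3: a convex family of dimension at most $k$.* Let $\Pi$ project onto $z_1,\dots,z_k$, and put
$$\rho^2=\sum_{j>k}(Sz_j)^2,\qquad W=2\sqrt m\,\rho+3m\delta M,\qquad Z=1+\int W .$$
Since $|c|\le2\sqrt m$, we have $|f-g-S\Pi c|\le W$. Define
$$f^\#=Z^{-1}\{g+(1-\tau)S\Pi c+W\}.$$
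This is a density, it is affine in $\Pi c$, and
$$f^\#\ge\tau(g+W)/Z .\tag{3.3}$$

Let $\|\cdot\|_*$ be the norm of $L^2(1/(g+W))$, and put $\beta=2ms+(3m\delta\int M)^{1/2}$. Because $\int\rho^2/g\le ms^2$, both $\|W\|_*$ and $Z-1$ are at most $\beta$ for large $n$. Also $\|S\Pi c\|_*\le8m^{3/2}r$, and hence $\|f\|_*\le2$. The identity
$$Z(f^\#-f)=-\tau S\Pi c+(g+S\Pi c-f)+W-(Z-1)f$$
gives $\|f^\#-f\|_*\le8\tau m^{3/2}r+4\beta$.

Let $\hat f$ be the posterior mean, from the remaining $n-n'$ observations, for the family $\{f^\#:f\in\mathscr B\}$. The prior is uniform on the convex set of values of $\Pi c$, within its affine hull. The estimate inherits (3.3). So, for $f\in\mathscr B$,
$$\int\frac{(f^\#-f)^2}{\hat f}\le C\Big(\tau m^3r^2+\frac{\beta^2}\tau\Big)\le\frac C{n\log n}=:\Delta .$$
By (3.3) we also have $f/\hat f\le1/(\tau\delta)\le n^5$ for every $f\in\mathscr L_K$. Thus failure of Step 1 contributes only $O(n^{-2})$ to the risk.

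*Step 4: the risk.* For $f\in\mathscr B$,
$$\chi^2(f,\hat f)=\Big(\int\frac{ff^\#}{\hat f}-1\Big)+\int\frac{(f-\hat f)(f-f^\#)}{\hat f}.$$
Lemma 4, on the sample space $\{M>0\}$, and the Cauchy–Schwarz inequality give
$$E\chi^2\le k/(n-n')+(\Delta\,E\chi^2)^{1/2}.$$
Hence $E\chi^2\le(1+o(1))\max(k,1)/n$. This proves the upper bound in (3.2). Since $k\le m$, it also shows that $nR_n^L=O(\log^pn)$.

*Step 5: the constant under (B).* Let $\mathscr U$ be the set on which $\delta M>g/n$ or $|f_i-g|>n^{-\epsilon/16}g$ for some $i$. By (B) and Markov's inequality, $\int_{\mathscr U}g\le n^{-1-c}$ for some $c>0$ and all large $n$.

Note that $\rho^2\le\sum(f_i-g)^2$ and $|S\Pi c|^2\le4m\sum(f_i-g)^2$. Off $\mathscr U$, therefore, both $f$ and $\hat f$ equal $(1+o(1))g$ uniformly. There the loss integrand is at most $\kappa+o(1)$ times the chi-square integrand.

On $\mathscr U$, the bound $|f_i-g|\le mg$ shows that $f+\hat f\le C(m^2g+m\delta M)$. The Kullback–Leibler and Hellinger integrands are at most $C(f+\hat f)\log n$. Their integrals over $\mathscr U$ are thus $o(1/n)$.

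*Step 6: the lower bound.* Put $t=n/\log^an$ and $\varepsilon=1/\log n$, and take a ball (3.1) of dimension $k=\min\{d(t),\lfloor\log^{p+1}n\rfloor\}$. Let the $\xi_j$ be independent with density $b^{-1}\cos^2(\pi\xi_j/2b)$ on $[-b,b]$, where $b=\varepsilon/\sqrt{kt}$. Write $f_\xi=f+\sum\xi_jv_j$.

Both $f_{\xi/\varepsilon}$ and $f_{-\xi/\varepsilon}$ are nonnegative, so $|f_\xi-f|\le\varepsilon f$. Hence $I(\xi)\preceq(1-\varepsilon)^{-1}\mathrm{Id}$. Also $I_0=\pi^2b^{-2}\mathrm{Id}$, and $b^{-2}=o(n)$.

Clipping any estimate to $[(1-\varepsilon)f,(1+\varepsilon)f]$ does not increase any of the three integrands. After clipping, the loss is at least $(\kappa-o(1))\int(\hat f-f_\xi)^2/f$. By Bessel's inequality and (2.3), the Bayes risk is at least $(\kappa-o(1))k/n$.

Comparison with Step 4 shows that $k=O(\log^pn)$. So $k=d(t)$ for large $n$, and $d(t)=O(\log^pt)$. Lemma 1 completes the proof. □

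**REMARK 3.1.** Lemma 4 is a differential form of the shrinking argument of Blum and Kalai (1999) for universal portfolios. For the multinomial model it is a known bound for Laplace's rule; see Mourtada and Gaïffas (2022). When $Y$ is a simplex, the rule in the lemma is Lo's estimate with a unit mass at each vertex. Compton et al. (2026) obtain optimal orders for mixtures of finitely many known densities. Steps 1–3 are needed because the dimension $D$ of a global approximation need not be asymptotic to $d(n)$.

## 4. Particular kernels and some examples

We first consider location families with $\mathscr X=\mathscr R=\mathbb R^p$, $K(x,u)=K(x-u)$ and $w=1$. Write $\hat K(\omega)=\int e^{i\omega\cdot x}K(x)\,dx$ and
$$\gamma_t(\omega)=\frac{t|\hat K(\omega)|^2}{1+t|\hat K(\omega)|^2},\qquad\Omega(t)=(2\pi)^{-p}\int\gamma_t(\omega)\,d\omega .$$

**THEOREM 3.** *Suppose the density $K$ is holomorphic in a tube $|\operatorname{Im}z|<c$ and satisfies $|K(z)|\le Ce^{-c|z|}$ there. Suppose that in some tube about $\mathbb R^p$ the function $\hat K$ has no zeros and $|\nabla\hat K/\hat K|$ grows at most polynomially. Then there are a constant $a$ and finitely supported $\alpha_n$ such that*
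$$(1-o(1))\,\Omega(n/\log^an)\le nR_n(\alpha_n)\le nR_n\le\Omega(n).$$
*The kernel estimate whose kernel has Fourier transform $\gamma_n$ has risk at most $\Omega(n)/n$ throughout $\mathscr L_K$.*

**PROOF.** For that estimate, Plancherel's formula gives
$$J_n(F,G)\le(2\pi)^{-p}\int\{\gamma_n^2+n|\hat K|^2(1-\gamma_n)^2\}=\Omega(n).$$

For the lower bound, note that $\hat K$ is bounded in a tube and decays exponentially on $\mathbb R^p$. Let $P=N(0,\ell^2\mathrm{Id})$ with $\ell=\log^bn$ and $b$ large. Write $P(x)$ for its density, put $f=f_P$, and let $1\le t\le n$.

By Plancherel's formula, $J_t(F,P)=(2\pi)^{-p}\int J_\omega\,d\omega$. Here $J_\omega$ is the same criterion for a scalar statistic $F_\omega(x)$ with target $e^{i\omega\cdot u}\hat K(\omega)$. Put
$$c_\omega(x)=\int e^{-i\omega\cdot u}K(x-u)P(du).$$
Write the target as the mean of $F_\omega$ minus its bias, and integrate against $\{e^{-i\omega\cdot u}-\hat P(\omega)\}P(du)$. The Cauchy–Schwarz inequality gives
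$$|\hat K(\omega)|^2\{1-\hat P(\omega)^2\}^2\le J_\omega\Big(\int|c_\omega|^2/f+1/t\Big).\tag{4.1}$$

Let $N$ be a standard normal vector. For $|x|\le\ell\log n$, direct calculation gives
$$c_\omega(x)=e^{-i\omega\cdot x}P(x)\,E\hat K(\omega-ix/\ell^2+N/\ell).$$
If $|N|\le\log n$, the argument of $\hat K$ differs from $\omega$ by at most $2\log n/\ell$. If also $|\omega|\le\log^2n$, the bound on the logarithmic gradient shows that this changes $\hat K$ by a factor $1+o(1)$, provided $b$ is large enough. Consequently, for such $x$ and $\omega$,
$$|c_\omega|\le P(x)\{(1+o(1))|\hat K(\omega)|+O(n^{-3})\},\qquad f=c_0=(1+o(1))P(x).$$
Elsewhere $|c_\omega|\le f$, and $f$ has mass $O(n^{-3})$ on $|x|>\ell\log n$. Hence $\int|c_\omega|^2/f\le(1+o(1))|\hat K(\omega)|^2+O(n^{-3})$.

By (4.1), $J_\omega\ge(1-o(1))\gamma_t(\omega)$ uniformly on $\ell^{-1/2}\le|\omega|\le\log^2n$. The other frequencies contribute $o(1)$ to $\Omega(t)$. Thus $T_t(P)\ge(1-o(1))\Omega(t)$.

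On the ball $|u|\le\ell\log n$, Taylor expansion gives (2.1) with $\delta=n^{-8}$, with $M$ bounded, and with $D$ and $\int M$ at most a power of $\log n$. Lemma 3 completes the proof. □

Filters of this form go back to Watson and Leadbetter (1963). The new point is that no estimate, linear or not, can improve on them by using the positivity of $G$.

The theorem gives the first three lines of the table. In each case $\Omega$ is steady along all integers, and the logarithmic gradient is either linear or a digamma function plus a constant, up to scaling.

*Normal location mixtures.* Here $|\hat K|^2=e^{-|\omega|^2}$. So $\Omega(n)$ is asymptotic to $(2\pi)^{-p}$ times the volume of the ball of radius $\sqrt{\log n}$.

*Completely monotone densities.* These are the scale mixtures of exponentials. The variable $\log X$ follows a location mixture with $K(z)=\exp(z-e^z)$. Then $|\hat K(\omega)|^2=|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$, and $\Omega(n)\sim\pi^{-2}\log n$. Squared error for the density of $\log X$ is squared error with weight $x$ for the density of $X$.

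*Normal scale mixtures.* The variable $\log|X|$ is sufficient and follows a location mixture with $\hat K(\omega)=2^{i\omega/2}\Gamma(\frac12+\frac{i\omega}2)/\sqrt\pi$. Then $|\hat K|^2=1/\cosh(\pi\omega/2)$, and $\Omega(n)\sim2\pi^{-2}\log n$. It suffices to consider symmetric estimates. For them, squared error with weight $|x|$ is half the squared error for $\log|X|$.

We turn to the losses of Section 3.

**THEOREM 4.** *Let $K_u$ be the $N(u,\mathrm{Id})$ density, and let $\mathscr R\subset\mathbb R^p$ be compact with nonempty interior. For each of the three losses, as $n\to\infty$,*
$$R_n^L\sim\frac\kappa{p!\,n}\Big(\frac{\log n}{\log\log n}\Big)^p .$$

**PROOF.** Condition (A) is clear. Let $\phi$ be the standard normal density, let $\|\cdot\|_q$ be the norm of $L^q(\phi)$, and let $|u|\le b$ on $\mathscr R$. Then $\phi/f\le\exp(b|x|+b^2/2)$ for every $f\in\mathscr L_K$.

For $f,g\in\mathscr L_K$ put $\zeta=(f-g)/\phi$. Let $\mu_j$ be the differences of the moments of the mixing distributions, indexed by multi-indices. The Hermite component $\zeta_i$ of degree $i$ satisfies
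$$\|\zeta_i\|_2^2=\sum_{|j|=i}\mu_j^2/j!\le4b^{2i}/i!.$$
The hypercontractive inequality (Nelson, 1973) states that $\|\zeta\|_8^2\le\sum7^i\|\zeta_i\|_2^2$. By Hölder's inequality for sums, $\|\zeta\|_8\le C_\epsilon\|\zeta\|_2^{1-\epsilon}$ for every $\epsilon\in(0,1)$. Combining this with $\|\zeta\|_2\le\|\zeta\|_1^{3/7}\|\zeta\|_8^{4/7}$ and renaming $\epsilon$, we get
$$\|\zeta\|_8\le C_\epsilon\|\zeta\|_1^{1-\epsilon}.\tag{4.2}$$
Since $\|\zeta\|_1\le2h(f,g)$, it follows that $\int(f-g)^4g^{-3}\le C\|\zeta\|_8^4\le Ch^3(f,g)$. So (B) holds.

Suppose $d(t)>\binom{k+p}p$. Then some $g$ on the boundary of a ball (3.1) centered at $f$ has $\zeta_i=0$ for all $i\le k$. Hence
$$1/t=\int(g-f)^2/f\le C\|\zeta\|_8^2\le C^k/k!.$$
For large $t$ this is impossible when $k\ge(1+\epsilon)\log t/\log\log t$.

Conversely, let $P$ be uniform on a cube in $\mathscr R$. Let $\psi$ be a polynomial of degree at most $k$, with $\int\psi\,dP=0$ and maximum modulus one on the cube. Put $f=f_P$ and $g=f_{(1+\psi)P}$. Expansion in Legendre polynomials shows that the coefficient vector of $\psi$ has length at most $C^k$, and that $\int\psi^2dP\ge C^{-k}$. The latter integral is, up to sign, the inner product of the coefficient vector with $(\mu_j)_{|j|\le k}$. Hence $\sum_{|j|\le k}\mu_j^2\ge C^{-k}$, and $\|\zeta\|_2^2\ge C^{-k}/k!$. By (4.2),
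$$\int(g-f)^2/f\ge\|\zeta\|_1^2\ge c_\epsilon(C^kk!)^{-1/(1-\epsilon)}.$$
The model therefore contains a ball with this squared radius and dimension $\binom{k+p}p-1$.

Since $\epsilon$ is arbitrary, $d(t)\sim(\log t/\log\log t)^p/p!$. This is steady along all integers, and Theorem 2 applies. □

## 5. Concluding remarks

The bounds (2.4) and (3.2) need not meet at every $n$. For a convolution kernel on the circle, an analytic kernel may have Fourier coefficients that are constant on dyadic blocks. Then $T$ doubles, asymptotically, over short ranges of $\log t$. We have not determined the exact risk in such ranges.

Three further questions remain open here. First, we have shown that Dirichlet priors are asymptotically least favorable for squared error, and that Lo's estimate agrees asymptotically with a minimax rule under those priors. We have not shown that his nonlinear estimate is itself minimax uniformly in $G$. Second, without (B) we determine the Kullback–Leibler and Hellinger risks only within factors of two and four. Third, kernels of finite smoothness, such as the uniform kernel that generates the decreasing densities, are not covered. For them the number of atoms in Lemma 3 would be a power of $n$, and the two bounds would separate.
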